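# Local Stability and Integrity in Cooperative Output Regulation of Heterogeneous Linear Multiagent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*** — A network regulated by distributed internal models can be stable although the local loop of one of its agents is not. This paper asks when such instability, of one agent or of a group of agents, is unavoidable. We study continuous-time linear time-invariant agents and controllers on fixed directed graphs under the standard assumptions. First, for the usual minimal-order state feedback law and a growing exosystem, we construct solvable problems in which every solution makes every agent locally unstable. Second, when the controller order is free, we prove that there is always a solution that uses only relative outputs and keeps all agents locally stable. Third, we determine the graphs on which such controllers can keep every group of agents stable, for all admissible agent dynamics. They are exactly the graphs in which no strongly connected set of two or more agents is a union of smaller such sets.

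***Keywords*** — Heterogeneous multiagent systems; cooperative output regulation; integrity; strong stabilization

## 1. Introduction

Distributed internal models allow agents with different dynamics and dimensions to follow a leader without exchanging controller states. Once the internal models are in place, the design task is to make the closed-loop matrix Hurwitz. Two families of methods address this task:

- Agent-wise local methods stabilize the local loop of each agent and bound its $H_\infty$ norm [1]–[3].
- Global methods solve a Lyapunov inequality whose unknown has one diagonal block per agent [4]. See [5] for the discrete-time case.

Both families deliver more than is requested: every group of agents remains stable if the other agents stop responding (see Remark 2). We call this property *integrity*.

Sarsilmaz and Yucelen [1] observed that regulation does not require even the individual agents to be stable. Their Appendix A exhibits a stable network with one locally unstable agent, and their key lemma is built to cover such networks. The same possibility is noted in [5]. These examples show that a solution *may* contain unstable parts. We ask when it *must*.

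### 1.1 Contributions

Under the standard assumptions of Section 3, and for linear time-invariant controllers, the answer has three parts.

- With the state feedback law of [1] and a growing exosystem, local instability can be unavoidable. For every $N\ge2$, there is a solvable problem in which each solution makes all $N$ agents locally unstable (Theorem 1).
- With controllers of unrestricted order, local instability is always avoidable, even if only relative outputs are measured (Theorem 2). No minimum-phase, open-loop stability, or small-gain hypothesis is needed.
- Instability of a group can be unavoidable at every controller order. Relative output feedback achieves integrity for all admissible agents if and only if the graph is *nested* in the sense of Definition 1 (Theorem 3). This condition depends on neither the weights nor the exosystem, and it can be tested in polynomial time. For growing exosystems and almost all weights, it remains necessary when the agents measure their own states (Theorem 4).

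The closest earlier results belong to decentralized control. Solvability with unrestricted order and no integrity requirement is classical [6], as is closing the loops one at a time [7]. Reliable stabilization of two-channel interconnections is characterized by parity interlacing in [8], and integrity with integral action is obtained for stable plants in [9]. Theorem 2 uses the ideas of [7], [8]. Its new point is that the parity conditions can always be met in the present networks. Theorem 3 covers unstable agents and any number of channels, and we know of no earlier characterization of this kind.

Value distribution theory has been used before to obstruct simultaneous stabilization [12], [13]. Our obstruction is related to Cartan's theorem on sums of zero-free functions [14], but it is proved directly. The proof combines a rescaling in the style of Wiman–Valiron theory [15] and Brody's lemma [16] with an elementary lattice point argument of the kind used in [17].

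### 1.2 Organization

Sections 2 and 3 contain the preliminaries and the problem. Section 4 proves the theorems, Section 5 gives two examples, and Section 6 concludes. The analytic lemma behind Theorems 3 and 4 is proved in the Appendix.

## 2. Mathematical Preliminaries

We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the induced two norm, and $\overline{\mathbb C}_+$ for the closed right half plane. The ring of proper stable real rational functions is $\mathbf S$. A *unit* is an element of $\mathbf S$ with no zero in $\overline{\mathbb C}_+\cup\{\infty\}$. We use the strong stabilization theorem in the following form.

**Fact 1** ([10]; [11, Section 5.3]). *Let $U,V\in\mathbf S^{p\times p}$ satisfy $U(\infty)=I$ and $\ker U(s)\cap\ker V(s)=\{0\}$ for all $s\in\overline{\mathbb C}_+$. Suppose $\det U(s)>0$ at every real $s\ge0$ with $V(s)=0$. Then $\det(U-XV)$ is a unit for some $X\in\mathbf S^{p\times p}$.*

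Let $\mathcal G$ be a directed graph without self loops on $\mathcal N=\{1,\dots,N\}$. The augmented graph $\bar{\mathcal G}$ also contains the leader node $0$. An edge $j\to i$ has weight $a_{ij}>0$, and $a_{ij}=0$ if there is no such edge.

**Assumption 1.** Every node of $\bar{\mathcal G}$ is reachable from the leader.

Define $Q=[q_{ij}]\in\mathbb R^{N\times N}$ by $q_{ij}=a_{ij}/\sum_{l=0}^Na_{il}$. This is the matrix $\mathcal{FA}$ of [1], and $\rho(Q)<1$ by [1, Lemma 2]. A set $S\subseteq\mathcal N$ is identified with the subgraph it induces, and $Q_S$ is the corresponding principal submatrix.

**Definition 1.** A *cluster* is a strongly connected set of at least two nodes. A node of a cluster $S$ is *private* in $S$ if it belongs to no cluster properly contained in $S$. The graph $\mathcal G$ is *nested* if every cluster has a private node.

Equivalently, $v$ is private in $S$ if every simple cycle in $S$ through $v$ visits all of $S$.

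**Lemma 1.** *The nodes of a nested graph can be numbered so that every cluster $S$ is a strongly connected component of $\{1,\dots,\max S\}$.*

*Proof.* Delete the nodes one at a time. If some strongly connected component of the remaining graph is a cluster, delete one of its private nodes. Otherwise, delete any node. Number the nodes in reverse order of deletion.

Let $S$ be a cluster and $m=\max S$. When $m$ was deleted, the remaining graph $\{1,\dots,m\}$ contained $S$, so $m$ was chosen as a private node of its component. That component contains $S$ and therefore equals $S$. ∎

**Remark 1.** If this procedure runs to completion on an arbitrary graph, the conclusion of Lemma 1 holds, so the largest node of each cluster is private. The procedure therefore decides nestedness. It takes polynomial time, since privacy is tested by finding a shortest cycle through a node.

For $p\times p$ matrices $\gamma=(\gamma_i)$, define
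$$\Delta_S(\gamma)=\det\big(I-\operatorname{diag}(\gamma_i)_{i\in S}\,(Q_S\otimes I_p)\big),\qquad \Delta_\emptyset=1.$$

**Lemma 2.** *Let $\|\gamma_i\|\rho(Q)<1$ for all $i$, as is the case if all $\|\gamma_i\|\le1$. Then $\Delta_S(\gamma)\neq0$ for all $S$. If the $\gamma_i$ are real, then $\Delta_S(\gamma)>0$.*

*Proof.* Let $\eta=\max_i\|\gamma_i\|$. The $(i,j)$ block of the $n$th power of $\operatorname{diag}(\gamma_i)(Q_S\otimes I_p)$ has norm at most $\eta^n[Q^n]_{ij}$. Hence this matrix has spectral radius at most $\eta\rho(Q)<1$, and both claims follow. ∎

Now let $p=1$ and write $\gamma^S=\prod_{i\in S}\gamma_i$. The determinant $\Delta_S$ is a sum over families of disjoint simple cycles in $S$. A cycle with node set $T$ contributes the factor $-\gamma^T$ times the product of its weights $q_{ij}$. Let $c_S\ge0$ be the total weight of the simple cycles with node set $S$. If $v$ is private in $S$, then
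$$\Delta_S(\gamma)=\Delta_{S\setminus v}(\gamma)-c_S\gamma^S,\qquad c_S>0. \tag{1}$$
For $i\in S$, Cramer's rule gives
$$\ell_{S,i}\triangleq\log\frac{\Delta_{S\setminus i}(\mathbf 1)}{\Delta_S(\mathbf 1)}=\log\sum_{n\ge0}[Q_S^n]_{ii}.$$
The sum is the total weight of the closed walks at $i$ inside $S$. Consequently,
$$0<\ell_{S,i}<\ell_{R,i}\qquad\text{if } S\subsetneq R\text{ are clusters and } i\in S. \tag{2}$$

## 3. Problem Formulation

As in [1], agent $i$ and its tracking error $e_i\in\mathbb R^p$ obey
$$\dot x_i=A_ix_i+B_iu_i+E_i\omega,\qquad e_i=C_ix_i+D_iu_i-y_0,$$
where the reference $y_0$ is a linear function of the exogenous signal $\omega$. From relative outputs, the agent forms
$$e_{\mathrm vi}=e_i-\mu_i,\qquad \mu_i=\sum_{j\in\mathcal N}q_{ij}e_j.$$

**Assumption 2.** The exosystem model $A_0$ satisfies $\sigma(A_0)\subset\overline{\mathbb C}_+$, and $A_0\omega-\dot\omega$ is piecewise continuous and bounded.

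**Assumption 3.** For each $i$, the pair $(A_i,B_i)$ is stabilizable, the pair $(A_i,C_i)$ is detectable, and $\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}$ has full row rank for all $\lambda\in\sigma(A_0)$.

Assumptions 1 and 2 are in force throughout. Agents satisfying Assumption 3 are called *admissible*.

In suitable coordinates, part of each controller state $z_i$ is required to be the $p$-copy internal model
$$\dot{\bar z}_i=G_{1i}\bar z_i+G_{2i}e_{\mathrm vi}. \tag{3}$$
Here $(G_{1i},G_{2i})$ is a direct sum of $p$ controllable single-input pairs. The characteristic polynomial of each pair is the minimal polynomial of $A_0$. We consider three classes of laws.

**1) Minimal-Order State Feedback.** This is the first law of [1], with $z_i=\bar z_i$ and
$$u_i=K_{1i}x_i+K_{2i}\bar z_i. \tag{4}$$

**2) Dynamic Output Feedback.** The order is arbitrary, and
$$u_i=\bar K_iz_i,\qquad \dot z_i=M_{1i}z_i+M_{2i}e_{\mathrm vi}. \tag{5}$$

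**3) General State Feedback.** The order is arbitrary, and
$$u_i=K_{1i}x_i+\bar K_iz_i,\qquad \dot z_i=M_{1i}z_i+M_{2i}e_{\mathrm vi}+M_{3i}x_i. \tag{6}$$

The last class contains (4), (5), and the local measurement law of [1].

For $\omega=0$, agent $i$ and its controller form the *local loop*
$$\dot\xi_i=A_{\mathrm ci}\xi_i+B_{\mathrm ci}\mu_i,\qquad e_i=C_{\mathrm ci}\xi_i,$$
with strictly proper transfer matrix $g_i(s)$. Suppose the agents outside $S$ stop responding, so that their outputs become external signals, while the weights are unchanged. The agents in $S$ then have the system matrix
$$A_{[S]}=\operatorname{diag}(A_{\mathrm ci})+\operatorname{diag}(B_{\mathrm ci})(Q_S\otimes I_p)\operatorname{diag}(C_{\mathrm ci}),\qquad i\in S,$$
and
$$\det(sI-A_{[S]})=\Delta_S(g(s))\prod_{i\in S}\det(sI-A_{\mathrm ci}). \tag{7}$$

If $A_{[\mathcal N]}$ is Hurwitz, the tracking errors are ultimately bounded, and they tend to zero when $A_0\omega-\dot\omega\to0$. This follows from Lemma 3 and the proof of Theorem 1 in [1], which do not restrict the controller order.

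**Definition 2.** A law is a *solution* if $A_{[\mathcal N]}$ is Hurwitz. Agent $i$ is *locally stable* if $A_{\mathrm ci}=A_{[\{i\}]}$ is Hurwitz. A law has *integrity* if $A_{[S]}$ is Hurwitz for every nonempty $S\subseteq\mathcal N$.

**Remark 2.** Local stability and the condition $\|g_i\|_\infty\rho(Q)<1$ of [1] imply integrity, by Lemma 2 and (7). So does a Lyapunov matrix with one diagonal block per agent, because the Lyapunov inequality passes to principal submatrices.

## 4. Solvability of the Problem

We first record the constraints that a stable local loop satisfies, and then the freedom that remains.

**Lemma 3.** *Let agent $i$ be locally stable under a law (6).*

*a) $g_i(\lambda)=I_p$ for all $\lambda\in\sigma(A_0)$.*

*Suppose also that the agent is a minimal realization of a scalar function $P_i$. With or without the internal model, the following hold.*

*b) A zero of $P_i$ of order $k$ in $\overline{\mathbb C}_+$ is a zero of $g_i$ of order at least $k$.*

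*c) If the law has the form (5), then $g_i=1$ at every pole of $P_i$ in $\overline{\mathbb C}_+$.*

*Proof.* a) The exponential response to $\mu_i=e^{\lambda t}w$ satisfies $(\lambda I-G_{1i})\bar z_i=G_{2i}(g_i(\lambda)-I)w$. Each diagonal block of $G_{1i}$ has a left eigenvector for $\lambda$. By controllability, this vector does not annihilate the corresponding input vector. Hence every component of $(g_i(\lambda)-I)w$ is zero.

b) The function $g_i$ is the product of $P_i$ and the stable transfer function from $\mu_i$ to $u_i$.

c) Under (5), $1-g_i=\det(sI-A_i)\det(sI-M_{1i})/\det(sI-A_{\mathrm ci})$. ∎

**Lemma 4.** *For admissible agents, there are a nonzero strictly proper $\phi\in\mathbf S$ and strictly proper $g_i^0\in\mathbf S^{p\times p}$ with the following properties.*

*a) $\|g_i^0(s)\|\le1$ at every zero $s\in\overline{\mathbb C}_+$ of $\phi$.*

*b) For every $X\in\mathbf S^{p\times p}$, some controller (5) makes agent $i$ locally stable with $g_i=g_i^0+\phi X$.*

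*Proof.* We omit the index $i$. Put $\bar B=\begin{bmatrix}B\\G_2D\end{bmatrix}$. By [1, Remarks 4 and 7], there are $K=[K_1\ K_2]$ and $L$ such that $A-LC$ and
$$A_{\mathrm f}=\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix}+\bar BK$$
are Hurwitz. Let $C_{\mathrm f}=[C\ \ 0]+DK$.

Add a strictly proper stable Youla parameter $Y$, realized minimally, to the observer-based law of [1]. That is, use (3) and
$$\varepsilon=e_{\mathrm v}-C\hat x-Du,\qquad \dot{\hat x}=A\hat x+Bu+L\varepsilon,\qquad u=K_1\hat x+K_2\bar z+\upsilon,\qquad \upsilon=Y(s)\varepsilon .$$
This controller has the form (5). With $\tilde x=x-\hat x$ and $\hat\xi=(\hat x,\bar z)$, the local loop is
$$\dot{\tilde x}=(A-LC)\tilde x+L\mu,\qquad \varepsilon=C\tilde x-\mu,$$
$$\dot{\hat\xi}=A_{\mathrm f}\hat\xi+\bar B\upsilon+\begin{bmatrix}L\\G_2\end{bmatrix}\varepsilon,\qquad e=\mu+\varepsilon+C_{\mathrm f}\hat\xi+D\upsilon .$$
It is a cascade of stable systems, so it is stable. Its transfer matrix is
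$$g=I+(T_1+T_2Y)T_3,$$
where $T_1$ is stable and independent of $Y$, and
$$T_2=D+C_{\mathrm f}(sI-A_{\mathrm f})^{-1}\bar B,\qquad T_3=C(sI-A+LC)^{-1}L-I.$$

For $s\in\overline{\mathbb C}_+\setminus\sigma(A_0)$, we have
$$sx=Ax+Bu\quad\Longrightarrow\quad Cx+Du\in\operatorname{ran}T_2(s). \tag{8}$$
Indeed, take $\bar z=(sI-G_1)^{-1}G_2(Cx+Du)$ and $\upsilon=u-K_1x-K_2\bar z$. Then $T_2(s)\upsilon=Cx+Du$.

The rank condition of Assumption 3 holds at one point, hence at all but finitely many points. By (8), there is a constant real matrix $J$ with $\det(T_2J)\not\equiv0$. Also, $\det T_3\not\equiv0$ because $T_3(\infty)=-I$.

We claim that, for each $s\in\overline{\mathbb C}_+$, some value $Y_s$ of $Y(s)$ gives $\|g(s)\|\le1$. Let $\bar g=I+T_1T_3$ be the transfer matrix for $Y=0$. If $s\in\sigma(A_0)$, then $Y_s=0$ works by Lemma 3a).

Otherwise, (8) gives $\operatorname{ran}\bar g(s)\subseteq\operatorname{ran}T_2(s)$. Moreover, $\bar g(s)$ is the identity on $\ker T_3(s)$, so this kernel also lies in $\operatorname{ran}T_2(s)$. Let $\Pi$ be the orthogonal projection onto the kernel. Then $\Pi-\bar g(s)$ vanishes on $\ker T_3(s)$ and has its range in $\operatorname{ran}T_2(s)$. Hence
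$$Y_s=T_2(s)^+\big(\Pi-\bar g(s)\big)T_3(s)^+$$
gives $g(s)=\Pi$, where $^+$ denotes the pseudoinverse. This proves the claim, with $Y_{\bar s}=\overline{Y_s}$.

Restore the indices and set
$$\phi=\frac1{s+1}\prod_{i\in\mathcal N}\det(T_{2i}J_i)\det T_{3i}.$$
By Lagrange interpolation, choose a real strictly proper stable $Y_i^0$ that takes the above values at the finitely many zeros of $\phi$ in $\overline{\mathbb C}_+$. The resulting transfer matrix $g_i^0$ satisfies a). The parameter $Y_i^0+\phi J_i(T_{2i}J_i)^{-1}XT_{3i}^{-1}$ is stable and strictly proper, and it gives b). ∎

### 4.1 Minimal-Order State Feedback

**Theorem 1.** *Let $\mathcal G$ be a directed ring of $N\ge2$ agents, exactly one of which observes the leader, with all weights equal to one. Let $A_0=1$, let $n\ge N$ be odd, and let every agent be a minimal realization of*
$$P(s)=\frac{\beta(s)}{(s+1)^n},\qquad \beta(s)=(11-10s)^n .$$
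*These agents are admissible, and a solution of the form (4) exists. In every solution of that form, every $A_{\mathrm ci}$ has an eigenvalue with real part greater than $1/2$.*

*Proof.* Admissibility follows from minimality and $\beta(1)=1$. The gain $K_{1i}$ leaves the numerator $\beta$ unchanged and replaces the denominator by an arbitrary real monic polynomial $\alpha_i$ of degree $n$. Hence
$$\chi_i\triangleq\det(sI-A_{\mathrm ci})=(s-1)\alpha_i-K_{2i}G_{2i}\beta,\qquad g_i=\frac{\chi_i(1)\beta}{\chi_i}.$$
Every real monic $\chi_i$ of degree $n+1$ is attainable, since $\chi_i-\chi_i(1)\beta$ is monic and vanishes at $1$.

Let $\chi=\det(sI-A_{[\mathcal N]})$. Since $\Delta_{\mathcal N}=1-\frac12\prod_ig_i$, equation (7) reads $\chi=\prod_i\chi_i-\frac12\beta^N\prod_i\chi_i(1)$. Evaluation at $1$ shows that this is equivalent to
$$\prod_i\chi_i=\chi+\chi(1)\beta^N. \tag{9}$$
For any real monic Hurwitz $\chi$ of degree $(n+1)N$, the right side splits into $N$ real monic factors of the even degree $n+1$. Thus a solution exists.

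Conversely, let $\chi$ be Hurwitz. On the circle $|s-1|=1/2$, each root $\lambda$ of $\chi$ satisfies $|s-\lambda|\le\frac32|1-\lambda|$, while $|11-10s|\ge4$. Therefore
$$|\chi(s)|\le(3/2)^{(n+1)N}\chi(1)<4^{nN}\chi(1)\le|\chi(1)\beta(s)^N|.$$
By Rouché's theorem and (9), $\prod_i\chi_i$ has $nN$ roots inside the circle and only $N$ other roots. Each $\chi_i$ has $n+1>N$ roots, so it has one inside the circle. ∎

**Remark 3.** These problems are solved through [1, Theorem 1], but no method based on stable local loops can solve them with (4). The extra generality of the key lemma of [1] therefore enlarges the class of problems that (4) can be shown to solve.

### 4.2 Dynamic Output Feedback

**Theorem 2.** *For any admissible agents and any numbering of the nodes, there is a law (5) such that every agent is locally stable and $A_{[\{1,\dots,m\}]}$ is Hurwitz for $m=1,\dots,N$. In particular, this law is a solution.*

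*Proof.* By Lemma 4 and (7), it suffices to choose $g_m=g_m^0+\phi X_m$ successively so that $\Delta_{\{1,\dots,m\}}(g)$ is a unit. For $m=1$, this determinant equals $1$, and we take $X_1=0$.

Suppose the choices have been made on $S=\{1,\dots,m-1\}$. Let $\Gamma=\operatorname{diag}(g_i)_{i\in S}$, partition $\mathcal Q=Q\otimes I_p$ according to the nodes, and put
$$H=\mathcal Q_{mS}(I-\Gamma\mathcal Q_{SS})^{-1}\Gamma\mathcal Q_{Sm}\in\mathbf S^{p\times p}.$$
A Schur complement gives
$$\Delta_{S\cup\{m\}}(g)=\Delta_S(g)\det(U-X_mV),\qquad U=I-g_m^0H,\quad V=\phi H .$$
We verify the hypotheses of Fact 1. Clearly, $U(\infty)=I$. Let $s\in\overline{\mathbb C}_+$.

If $\phi(s)\ne0$, then $V(s)w=0$ implies $H(s)w=0$ and hence $U(s)w=w$. Thus the kernels meet trivially, and $V(s)=0$ implies $\det U(s)=1$.

If $\phi(s)=0$, then $g_i(s)=g_i^0(s)$ for $i\in S$, so
$$\det U(s)=\frac{\Delta_{S\cup\{m\}}(g^0(s))}{\Delta_S(g^0(s))}.$$
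By Lemmas 2 and 4a), this number is nonzero, and it is positive for real $s$.

Fact 1 now provides $X_m$. ∎

Theorem 2 stabilizes one chain of groups. The next lemma is the obstruction to stabilizing all groups.

Suppose $\mathcal G$ is not nested. Let $R$ be a cluster without a private node that is minimal under inclusion, and let $\mathcal C$ be the family of clusters properly contained in $R$. The members of $\mathcal C$ cover $R$, and each has a private node. Call the weights *nonresonant* if $\ell_{R,j}/\ell_{S,v}$ is irrational for all $S\in\mathcal C$ and $j,v\in S$. Write $\mathbf 1_S$ for the indicator vector of $S$.

**Lemma 5.** *Let $0<\varrho<1$. For all sufficiently large $k$, there are no scalar functions $\gamma=(\gamma_i)_{i\in R}$, holomorphic near the disc $|t|\le1$, with the following properties.*

*a) $\Delta_T(\gamma(t))\ne0$ for all $T\subseteq R$ and $|t|\le1$.*

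*b) Every $\gamma_i$ vanishes to order at least $k$ at $0$.*

*c) $\gamma(t_R)=\mathbf 1$ at some point with $|t_R|\le\varrho$.*

*d) For each $S\in\mathcal C$, $\gamma(t_S)=\mathbf 1_S$ at some point with $|t_S|\le\varrho$.*

*For nonresonant weights, the conclusion holds with d) omitted.*

*Proof.* See the Appendix. ∎

**Theorem 3.** *Fix any weighted graph and any $A_0$ satisfying Assumptions 1 and 2. The following are equivalent.*

*a) For every $p$ and all admissible agents with $p$ outputs, some law (5) has integrity.*

*b) $\mathcal G$ is nested.*

*If b) fails, there are admissible single-input single-output agents for which no law (5) has integrity, even if the internal model is omitted.*

*Proof.* For any $T$, the matrix $A_{[T]}$ is block triangular after a permutation. Its diagonal blocks are the matrices $A_{[S]}$ of the strongly connected components $S$ of $T$.

Let $\mathcal G$ be nested, and apply Theorem 2 with the numbering of Lemma 1. By the triangular form, $A_{[S]}$ is Hurwitz for every cluster $S$. It is also Hurwitz for every singleton. The triangular form then shows that every $A_{[T]}$ is Hurwitz.

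Now suppose $\mathcal G$ is not nested. Choose distinct positive numbers $\zeta$ and $s_S$, for $S\in\mathcal C\cup\{R\}$, outside $\sigma(A_0)$. Write $b_a(s)=(s-a)/(s+a)$, and let agent $i$ be a minimal realization of
$$P_i=\frac{b_\zeta^{\,k}}{s+1}\ \prod_{S\not\ni i}b_{s_S}\ \prod_{S\ni i}b_{s_S}^{-1},$$
where $S$ ranges over $\mathcal C\cup\{R\}$. These agents are admissible.

Suppose a law (5) has integrity. The substitution $t=b_\zeta(s)$ maps $\overline{\mathbb C}_+\cup\{\infty\}$ onto the closed unit disc. Put $\gamma_i(t)=g_i(s)$. Equation (7) gives property a) of Lemma 5. Parts b) and c) of Lemma 3 give the other three properties, with $t_S=b_\zeta(s_S)$. These points do not depend on $k$, so Lemma 5 is contradicted for large $k$. ∎

**Remark 4.** The networks just constructed have solutions with all agents locally stable, by Theorem 2. Nevertheless, by Remark 2, no solution (5) of any order satisfies the small-gain condition or admits an agent-wise block-diagonal Lyapunov matrix.

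### 4.3 General State Feedback

Since (6) contains (5), nestedness is also sufficient for (6). For almost all weights, the obstruction occurs with identical agents. If the exosystem grows, it also survives state measurement.

**Theorem 4.** *Let $\mathcal G$ not be nested, and fix $\zeta>0$ outside $\sigma(A_0)$. For Lebesgue almost all positive weights on the edges of $\bar{\mathcal G}$, the following hold for all sufficiently large $k$.*

*a) Let every agent be a minimal realization of $b_\zeta^k/(s-s_0)$, where $s_0>0$ is fixed and $s_0\ne\zeta$. Then no law (5) has integrity.*

*b) Let $A_0$ have an eigenvalue $\lambda$ with positive real part, and let every agent be a minimal realization of $b_\zeta^k/(s+1)$. Then no law (6) has integrity.*

*Proof.* Each ratio $\ell_{R,j}/\ell_{S,v}$ is real analytic in the weights. Let the weights of all edges entering $R$ from outside, including those from the leader, tend to zero. Then $Q_R$ increases to an irreducible stochastic matrix, so $\ell_{R,j}\to\infty$. Proper principal submatrices of the limit have spectral radius less than one, so $\ell_{S,v}$ remains bounded. The ratio is therefore nonconstant and is rational only on a null set. Thus almost all weights are nonresonant.

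Given a law with integrity, define $\gamma$ as in the proof of Theorem 3. By (7) and Lemma 3, it has properties a)–c) of Lemma 5. Here $t_R=b_\zeta(s_0)$ in the first case and $t_R=b_\zeta(\lambda)$ in the second. For nonresonant weights and large $k$, this is impossible. ∎

**Remark 5.** The growth hypothesis in b) cannot simply be dropped. For $A_0=0$, the usual low-gain design gives integrity on every graph. Take $(G_{1i},G_{2i})=(0,I_p)$ and a stabilizing $K_{1i}$, and let $K_{2i}$ be $-\epsilon$ times a right inverse of the resulting static gain. As $\epsilon\downarrow0$, the slow eigenvalues of $A_{[S]}$ are $-\epsilon(\lambda+o(1))$ with $\lambda\in\sigma(I-Q_S)$, and these $\lambda$ have positive real parts.

## 5. Illustrative Examples

### 5.1 Example 1

For the ring of Theorem 1, a locally stable solution of higher order can be written explicitly. Let $h=2^{n+1}P/(s+1)$, so that $h(1)=1$. Choose $m$ so large that $\epsilon=1-2^{-1/m}$ satisfies $\epsilon\|h\|_\infty^N<1$, and set
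$$g_1=\dots=g_{N-1}=h,\qquad g_N=2h^{1-N}\big[1-(1-\epsilon h^N)^m\big].$$
Each $g_i$ is a polynomial in $h$ without constant term, so $g_i/P$ is stable and strictly proper. Since $P$ is stable, a minimal realization of
$$u_i=-\frac{g_i}{P(1-g_i)}\,e_{\mathrm vi}$$
gives a stable local loop with transfer function $g_i$. This controller contains the internal model because $g_i(1)=1$. Finally, $\Delta_{\mathcal N}=(1-\epsilon h^N)^m$ is a unit, so the network is stable.

### 5.2 Example 2

Acyclic graphs and directed rings are nested. So is the chain $1\to2\to\dots\to N$ with feedback edges $j\to1$ for all $j\ge2$. Its clusters are the sets $\{1,\dots,j\}$, with private node $j$.

The line $1\leftrightarrow2\leftrightarrow3$ is not nested, since $\{1,2,3\}=\{1,2\}\cup\{2,3\}$. More generally, an undirected graph is nested exactly when each connected component has at most two nodes. Thus every connected undirected graph with three or more nodes carries admissible agents for which no law (5) has integrity.

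The smaller clusters need not overlap. The graph with edges $1\leftrightarrow2$, $3\leftrightarrow4$, $2\to3$, and $4\to1$ also fails to be nested.

## 6. Conclusion

Under the standard assumptions, the minimal-order law can force every agent to be locally unstable, and additional controller states always remove this instability. For groups of agents under relative output feedback, additional states suffice for all admissible agents exactly on nested graphs.

The design in Theorem 2 uses the models of other agents, and we give no bound on its order. The obstructions use single-output agents. The corresponding question for a fixed $p\ge2$, and the exceptional weights in Theorem 4, remain open.

## Appendix. Proof of Lemma 5

Suppose such functions exist along a sequence $k\to\infty$. We pass to subsequences freely. The letters $C$ and $c$ denote positive constants independent of $k$, and $\mathrm i=\sqrt{-1}$. Symbols introduced here are local to the Appendix.

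**Step 1: Logarithms.** For $T\subseteq R$, let $L_T=\log\Delta_T(\gamma)$ with $L_T(0)=0$. By b), these functions vanish to order at least $k$ at $0$. For each $S\in\mathcal C$, fix a private node $v_S$ and put
$$f_S=L_S-L_{S\setminus v_S},\qquad \Omega=\max\Big\{\max_{S\in\mathcal C}|f_S|,\ |L_R|^{2/3}\Big\}.$$
By (1),
$$f_S(t)\in2\pi\mathrm i\,\mathbb Z\quad\Longrightarrow\quad\gamma^S(t)=0. \tag{10}$$

Let $T\subsetneq R$. If $T$ contains no cluster, then $L_T=0$. Otherwise, some $S\in\mathcal C$ is a strongly connected component of $T$, and $L_T=f_S+L_{T\setminus v_S}$. By induction, $|L_T|\le N\Omega$. It follows from (1) that $|\gamma^S|\le Ce^{N\Omega}$ for $S\in\mathcal C$.

The cycle expansion gives
$$\Delta_R(\gamma)=\Phi-c_R\gamma^R, \tag{11}$$
where $\Phi$ is a fixed polynomial with constant term $1$ in the functions $\gamma^S$, $S\in\mathcal C$. Put $\Psi=\prod_{S\in\mathcal C}\gamma^S$. Since $\mathcal C$ covers $R$, the function $\gamma^R$ divides $\Psi$. Moreover,
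$$|\Phi|,\ |\Psi|\le Ce^{C\Omega},\qquad \Phi(0)=1,\qquad\Psi(t_R)=1. \tag{12}$$

**Step 2: Rescaling.** Let $m(r)=\max_{|t|=r}\Omega(t)$. By the maximum principle, $m(r)r^{-2k/3}$ is nondecreasing. Also $m(\varrho)\ge c$, since $\operatorname{Re}f_S(t_R)=-\ell_{S,v_S}\neq0$.

Put $\nu=\sqrt k$, and let $t_0$ maximize $(1-|t|)^\nu\Omega(t)$ on the closed disc. Define
$$d=1-|t_0|,\qquad M=\Omega(t_0),\qquad\delta=d/\nu.$$
Comparison with the circle $|t|=(1+\varrho)/2$ gives $d^\nu M\ge e^{ck}$ for large $k$. Hence $M\ge e^{ck}$ and $d\ge M^{-1/\nu}$, so
$$M\to\infty,\qquad \delta=M^{-o(1)}. \tag{13}$$
The function $(1-r)^\nu r^{2k/3}$ is strictly increasing while $1-r>\nu/(\nu+2k/3)$. Therefore $d\le\nu/(\nu+2k/3)\to0$.

Set $t(\tau)=t_0e^{\delta\tau}$. Locally uniformly in $\tau\in\mathbb C$,
$$1-|t(\tau)|=d\Big(1-\frac{\operatorname{Re}\tau+o(1)}{\nu}\Big).$$
The choice of $t_0$ then gives $m(|t(\tau)|)\le Me^{\operatorname{Re}\tau+o(1)}$.

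Let $F$ be a function attaining the maximum in the definition of $\Omega(t_0)$. Along a subsequence, either $F=f_S$ for a fixed $S$, in which case we put $\kappa=1$, or $F=L_R$, in which case we put $\kappa=3/2$. The functions $e^{-\kappa\tau}F(t(\tau))/M^\kappa$ have modulus $1$ at $0$ and modulus at most $1+o(1)$ on compact sets. By the theorems of Montel and Liouville, along a subsequence,
$$M^{-\kappa}F(t(\tau))\to\alpha e^{\kappa\tau},\qquad|\alpha|=1, \tag{14}$$
locally uniformly in $\mathbb C$.

Let $r_1=|t_0|e^{6\delta}$, so that $r_1<1$ for large $k$ and $r_1\to1$. We have $\Omega\le CM$ on $|t|\le r_1$. The map $t(\tau)$ sends $\mathbb B=\{|\tau|<5\}$ conformally into $|t|\le r_1e^{-\delta}$.

If a holomorphic function $h$ on $|t|\le r_1$ has at least $n$ zeros in $|t|\le r_1e^{-\delta}$, then
$$\max_{|t|\le\varrho}|h|\le e^{-cn\delta}\max_{|t|\le r_1}|h|. \tag{15}$$
To see this, divide by the Blaschke factors of these zeros. Each factor has modulus at most $e^{-c\delta}$ on $|t|\le\varrho$, by the identity
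$$1-\Big|\frac{w-a}{1-\bar aw}\Big|^2=\frac{(1-|a|^2)(1-|w|^2)}{|1-\bar aw|^2},\qquad w=t/r_1,\quad |a|\le e^{-\delta}.$$

**Step 3: The case $F=f_S$.** Choose $\tau_1\in\mathrm i[-\pi,\pi]$ with $\alpha e^{\tau_1}=\mathrm i$. For $|w-\mathrm i|\le1/2$, the equation $\alpha e^\tau=w$ has exactly one solution in $|\tau-\tau_1|\le1$, and this solution satisfies $|\tau-\tau_1|\le\log2$.

Put $M'=M/(2\pi)$. By (14) and Rouché's theorem, for large $k$ there is a holomorphic map $\theta$ from $|x-M'|<M'/2$ into $t(\mathbb B)$ such that
$$f_S(\theta(x))=2\pi\mathrm i\,x.$$

Let $n=\lfloor M^{1/8}\rfloor$. By (10), $\gamma^S(\theta(x))=0$ at each of the $n$ integers $x\in(M',M'+n]$. Hence there are a node $j\in S$ and a set $\mathcal X$ of at least $n/N$ of these integers on which $\gamma_j\circ\theta=0$. We may assume that $j$ is independent of $k$.

Put
$$\psi=L_R-L_{R\setminus j},\qquad \varphi=\frac{\psi\circ\theta}{2\pi\mathrm i}.$$
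Since $\Delta_R=\Delta_{R\setminus j}$ wherever $\gamma_j=0$, the function $\varphi$ takes integer values on $\mathcal X$. Since $|\psi|\le CM^{3/2}$ on $|t|\le r_1$, Cauchy's estimates give
$$|\varphi'|\le CM^{1/2},\qquad|\varphi''|\le CM^{-1/2}\qquad\text{on }[M',M'+n].$$

A second divided difference of $\varphi$ at three points of $\mathcal X$ therefore has modulus at most $CM^{-1/2}$. It is also a rational number with denominator at most $n^3\le M^{3/8}$. For large $k$, it must vanish. Thus
$$\varphi(x)=ax+b\qquad(x\in\mathcal X),$$
where $a$ and $b$ are rational, $|a|\le CM^{1/2}$, and $|b|\le CM^{3/2}$. For large $k$, some two points of $\mathcal X$ are at most $2N$ apart, so $(2N)!\,a$ is an integer.

The function $h=\psi-af_S-2\pi\mathrm i\,b$ is bounded by $CM^{3/2}$ on $|t|\le r_1$ and vanishes at the distinct points of $\theta(\mathcal X)$. By (13) and (15),
$$\max_{|t|\le\varrho}|h|\le CM^{3/2}\exp\big(-M^{1/8-o(1)}\big)\to0.$$
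Taking the real part at $t_R$ gives
$$a\,\ell_{S,v_S}\to\ell_{R,j}.$$
Because $(2N)!\,a$ is an integer, $\ell_{R,j}/\ell_{S,v_S}$ is rational. This is a contradiction for nonresonant weights.

For arbitrary weights, use d). Taking the real part at $t_S$ gives $a\,\ell_{S,v_S}\to\ell_{S,j}$. Hence $\ell_{S,j}=\ell_{R,j}$, which contradicts (2).

**Step 4: The case $F=L_R$.** Put $\Lambda=M^{3/2}$, and regard all functions as functions of $\tau\in\mathbb B$. By (14),
$$\Lambda^{-1}\log|\Delta_R|\to u(\tau)\triangleq\operatorname{Re}\big(\alpha e^{3\tau/2}\big)$$
uniformly. Choose closed discs $B_+,B_-\subset\mathbb B$ on which $u>0$ and $u<0$, respectively.

Let $E=\Delta_R-\Phi$. By (12), $|\Phi|\le e^{CM}=e^{o(\Lambda)}$. Hence $|E|\le e^{C\Lambda}$ on $\overline{\mathbb B}$, and $\Lambda^{-1}\log|E|\to u$ uniformly on $B_+$. In particular, $E\not\equiv0$, so $c_R\neq0$ in (11).

By (11), every zero of $E$ is a zero of $\Psi$, with at least the same multiplicity. Apply (15) to $\Psi$ and use (12) and (13). The number $n_E$ of zeros of $E$ in $\mathbb B$ satisfies
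$$n_E\le CM/\delta=o(\Lambda).$$

Let $W$ be the Blaschke product for $\mathbb B$ with these zeros. Then
$$U=\Lambda^{-1}\log|E/W|$$
is harmonic on $\mathbb B$, and $U\le C$ by the maximum principle. The area integral of $\log(1/|W|)$ over $\mathbb B$ is at most $Cn_E=o(\Lambda)$. Therefore $U\to u$ in $L^1(B_+)$.

By Harnack's inequality, the functions $U$ are locally uniformly bounded on $\mathbb B$. Every subsequential limit is harmonic and equals $u$ on $B_+$, so it equals $u$ throughout $\mathbb B$. Thus $U\to u$ uniformly on $B_-$, and there
$$|\Phi|\le|\Delta_R|+|E|\le|\Delta_R|+e^{\Lambda U}\le e^{-c\Lambda}.$$

The vertical diameter of $B_-$ is mapped by $t(\tau)$ onto an arc of angle at least $c\delta$ on a circle $|t|=r\le r_1$. On the rest of that circle, $|\Phi|\le e^{CM}$. Since $\Phi=1$ at $t=0$, the mean value inequality for $\log|\Phi|$ gives
$$0\le CM-c\,\delta M^{3/2}.$$
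By (13), the right side is negative for large $k$. Both cases are impossible, and the lemma follows. ∎
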